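# Local Lower Bounds for Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Blum and Chawla bounded the cost of an optimal correlation clustering from below by packing erroneous triangles. They asked how tight this bound is, and noted that it loses a factor of 2 on a star. The same example defeats packings of erroneous cycles of any length, that is, the standard linear program. We show that packings of small subgraphs can break this barrier. If the star with three leaves may be packed along with triangles, then the optimum is at most 1.999 times the best fractional packing. Thus obstructions on four vertices beat the factor of 2, and four is the smallest number for which this is possible. Packing groups of erroneous triangles that share a vertex brings the factor down to $7/4+\varepsilon$, with groups whose size depends only on $\varepsilon$. For triangles alone, we improve the best known factor from 2.4 to $9/4$.

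**Keywords:** correlation clustering, fractional packing, integrality gap

## 1. Introduction

Imagine that a classifier has marked every pair of $n$ items as similar ($+$) or different ($-$), and that we have found a clustering that disagrees with many of these marks. Is the clustering poor, or do the marks contradict each other? A direct way to blame the marks is to exhibit many small contradictions. The smallest is an *erroneous triangle*, which has two $+$ edges and one $-$ edge. Every clustering gets one of its edges wrong. So if we weight such triangles, loading each edge by at most 1, their total weight is a lower bound on the number of mistakes.

Bansal, Blum and Chawla (2004) built their approximation algorithm on this bound, and asked whether it is always within a small constant factor of the optimum. Their worst example was a star of $+$ edges, with all other edges labeled $-$. With $m\ge2$ leaves, the optimum is $m-1$ and the packing has value $m/2$. Ailon, Charikar and Newman (2008) proved that the factor is at most 3, and Cao, Huang and Su (2024) improved this to 2.4.

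Longer cycles do not help on the star. Packing cycles with exactly one $-$ edge is dual to the standard linear program, whose gap is at least 2 (Charikar et al., 2005) and at most 2.06 (Chawla et al., 2015). Exact solvers therefore also pack stars (Bläsius et al., 2022). To our knowledge, no family of obstructions of bounded size was known to guarantee a factor of 2, let alone a smaller one.

We show that one more obstruction is enough to go below 2. It is the *claw*, the star with three leaves, on which every clustering makes at least two mistakes. More generally we consider *fans*, which consist of some $+$ edges at one vertex and the $-$ edges among their other ends. Our results are as follows.

| Objects packed fractionally | Optimum divided by packing value |
|---|---|
| erroneous triangles and claws | at most $1.999$ (Theorem 6) |
| weighted fans of size $O_\varepsilon(1)$ | at most $7/4+\varepsilon$ (Theorem 9) |
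| erroneous triangles alone | at most $9/4$ (Theorem 11) |

We do not determine the exact factor for triangles alone. It lies between 2 and $9/4$.

**Relation to stronger relaxations:** Approximation ratios below 2 are known by other means. Cohen-Addad, Lee and Newman (2022) obtained $1.994+\varepsilon$ from $O(1/\varepsilon^2)$ rounds of the Sherali–Adams hierarchy. The cluster LP, which has a variable for every set of vertices, gives $1.485+\varepsilon$ (Cao, Cohen-Addad et al., 2024). Recent preprints reach $1.3865+\varepsilon$ (García-Soriano and Schohn, 2026) and slightly less than $4/3$ (Azizeddin and Kipouridis, 2027).

We do not improve these ratios. Our results concern what a packing can certify. The relaxations above supply mutually consistent distributions on clusters, whereas the dual of a packing supplies one number per edge, and these numbers need not even form a metric. In particular, Theorem 6 gives a gap below 2 for an explicit covering program with $\binom n2$ variables and $O(n^4)$ constraints. Its claw constraints are among the 2-partition inequalities of Grötschel and Wakabayashi (1990).

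We use several earlier ideas. The pivot method and its analysis by triangles are due to Ailon et al. (2008) and Chawla et al. (2015). Our inclusion probabilities extend those of Adriaens and Tatti (2026), who round *integral* triangle covers within $3/2$. Correlated pivot rounding, with a variance inequality to pay for difficult triangles, comes from Cohen-Addad et al. (2022); see also García-Soriano and Schohn (2026). Lemma 8 adapts the conditioning argument of Barak et al. (2011) and Raghavendra and Tan (2012). Azizeddin and Kipouridis (2027) use local optimality of a fractional solution inside a pivot analysis, and Lemma 10 does so for a labeling.

**Organization of this paper:** Section 2 defines the packings and their duals, and Section 3 analyzes the formation of one cluster. Sections 4, 5 and 6 treat claws, fans and triangles. Section 7 lists what remains open.

## 2. Notation and Definitions

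Let $G$ be a complete graph on $V$ in which each edge $e$ has a sign $s_e\in\{+1,-1\}$. Let $N^+(v)$ be the set of positive neighbors of $v$, not including $v$. A *mistake* of a clustering is a positive edge between clusters or a negative edge inside a cluster. We write $m_{\rm OPT}$ for the least possible number of mistakes.

DEFINITION 1. *The* **fan** *with apex $v$ and rim $Y\subseteq N^+(v)$ consists of the edges from $v$ to $Y$ and the negative edges inside $Y$. Given nonnegative weights $\omega$ on these edges, its* **value** *is*
$$\min_{S\subseteq Y}\Big(\sum_{u\in Y\setminus S}\omega_{vu}+\sum_{\{u,u'\}\subseteq S,\ s_{uu'}=-1}\omega_{uu'}\Big).$$
*A* **packing** *is a collection of weighted fans that puts total weight at most 1 on each edge. Its value is the sum of their values.*

The value of a packing is at most $m_{\rm OPT}$: in each fan, take $S$ to be the part of the rim clustered with the apex. With unit weights, an erroneous triangle is a fan of value 1. A claw is a fan with three pairwise negative rim vertices, and has value 2.

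Let $L_\triangle$ be the best packing value using uniformly weighted erroneous triangles. Let $L_{\rm claw}$ also allow uniformly weighted claws. Let $L_k$ allow all weighted fans with at most $k$ rim vertices.

LEMMA 1. *Each of $L_\triangle$, $L_{\rm claw}$, $L_k$ equals $\min\sum_e x_e$, over $x_e\in[0,1]$ subject to the following respective constraints.*

1. *The sum of $x$ over each erroneous triangle is at least 1.*
2. *In addition, the sum of $x$ over each claw is at least 2.*
3. *For each $v$ and $Y\subseteq N^+(v)$ with $|Y|\le k$, there is a random $S_Y\subseteq Y$ with $\Pr[u\in S_Y]=1-x_{vu}$ for all $u\in Y$, and $\Pr[u,u'\in S_Y]\le x_{uu'}$ for all negative $uu'$ in $Y$.*

**Proof:** This is linear programming duality. For a fan, the dual constraints say that $x$ dominates a convex combination of the mistake vectors of sets $S$. Deleting vertices from $S$ at random makes the marginals exact. Truncating $x$ at 1 preserves all the constraints. For a claw this holds because each edge is avoided by one of its erroneous triangles. □

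These constraints are inherited by induced subgraphs.

## 3. Forming One Cluster

Give each edge a budget $B_e\ge0$. The *excess* of a set $S$ is the number of mistakes on edges touching $S$ when $S$ becomes a cluster, minus the budget of those edges. Put $w_e=1-B_e$ on positive edges and $w_e=-B_e$ on negative edges. The excess of $S$ is the value at its indicator vector of
$$\Phi(z)=\sum_{uu'}\big[w_{uu'}(z_u+z_{u'})-(w_{uu'}+s_{uu'})z_uz_{u'}\big].$$

LEMMA 2. *If $z\in[0,1]^V$ has a coordinate equal to 1 and $\Phi(z)\le0$, then some nonempty set has excess at most 0. If every nonempty induced subgraph has such a set, then $m_{\rm OPT}\le\sum_e B_e$.*

**Proof:** Include each $u$ independently with probability $z_u$. The resulting set is nonempty and has expected excess $\Phi(z)$. For the second claim, remove such a set and repeat. □

Assign each edge a probability $p_e$. For a *pivot* $v$, let $p^v_v=1$ and $p^v_u=p_{vu}$. Grouping terms gives
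$$\sum_v\Phi(p^v)=2\sum_e(w_e-s_ep_e)+\sum_T D(T),\tag{1}$$
where $T$ ranges over all triangles. Here $D(T)$ is the sum, over the three edges $e$ of $T$, of
$$w_e(p_f+p_{f'})-(w_e+s_e)p_fp_{f'},$$
with $f,f'$ the other two edges.

In Sections 4 and 5 we fix $\beta\le1$ and use
$$B_e=2\beta x_e,\qquad p_e=\begin{cases}1-\beta x_e& e\text{ positive},\\ \beta x_e& e\text{ negative}.\end{cases}\tag{2}$$
We also perturb $p^v$ by a random vector $\xi^v$. It has mean zero, is supported on $N^+(v)$, and satisfies $p^v+\xi^v\in[0,1]^V$. Write $\Gamma^v_{uu'}=\mathbb E[\xi^v_u\xi^v_{u'}]$, and define
$$g(a,b,c)=5ab-a-b-2c(1+ab).$$

LEMMA 3. *Under (2), for every $\lambda\ge0$,*
$$\sum_v\mathbb E\,\Phi(p^v+\xi^v)\le\sum_v\Big[\sum_{u\in N^+(v)}\big(p_{vu}-1+\tfrac\lambda2\Gamma^v_{uu}\big)+\sum_{\{u,u'\}\subseteq N^+(v)}y^v_{uu'}\Big].$$
*Here, with $a=p_{vu}$, $b=p_{vu'}$ and $c=p_{uu'}$,*
$$y^v_{uu'}=\begin{cases}-2(1-a)(1-b)c+(\lambda-2c)\Gamma^v_{uu'}& uu'\text{ positive},\\ g(a,b,c)+(\lambda+1+2c)\Gamma^v_{uu'}& uu'\text{ negative}.\end{cases}$$

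**Proof:** We have $w=2p-1$ on positive edges and $w=-2p$ on negative edges. So $w-sp$ equals $p-1$ and $-p$ respectively. For a triangle whose edges have probabilities $a,b,c$, expanding $D$ gives the following.

| Signs of $a,b,c$ | $D$ |
|---|---|
| $+++$ | $-2[(1-a)(1-b)c+(1-a)b(1-c)+a(1-b)(1-c)]$ |
| $++-$ | $g(a,b,c)$ |
| $+--$ | $(a-1)(b+c)+(2a-4)bc$ |
| $---$ | $6abc-3(ab+bc+ca)$ |

The last two rows and the terms $-p$ are nonpositive, and we drop them from (1). The perturbation adds $-\sum_{\{u,u'\}}(w_{uu'}+s_{uu'})\Gamma^v_{uu'}$ to the expected value of $\Phi$. Finally, add the nonnegative quantity $\frac\lambda2\mathbb E(\sum_u\xi^v_u)^2$ for each $v$. □

## 4. A Factor Below Two for Triangles and Claws

The plan is as follows. In the neighborhood of a pivot, the negative pairs that may cause an excess form a graph. The claw constraints imply that any two vertices with a common neighbor in this graph yield a surplus (Lemma 4). Counting then shows that surplus and excess nearly balance. The count is tight on complete bipartite graphs, but there we gain by favoring one side at random. Lemma 5 constructs a single perturbation that works for every graph.

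Let $x$ satisfy the triangle and claw constraints. Throughout this section
$$\epsilon=\tfrac1{2000},\qquad\beta=1-\epsilon,\qquad\eta=\tfrac1{160},\qquad\lambda=1.$$
In terms of the probabilities (2), the constraints read
$$c\ge a+b-1-\epsilon,\qquad c_1+c_2+c_3\ge a_1+a_2+a_3-1-2\epsilon,\tag{3}$$
where the $c$'s belong to the negative edges.

Let $h(a)=(1-a)\sqrt{2a}$. Fix a pivot $v$. For $u,u'\in N^+(v)$, write $h_u=h(p_{vu})$ and $g_{uu'}=g(p_{vu},p_{vu'},p_{uu'})$.

DEFINITION 2. *A negative pair $uu'$ in $N^+(v)$ is* **heavy** *if $g_{uu'}>-4\eta h_uh_{u'}$.*

LEMMA 4.

(i) *If $uu'$ is heavy, then $p_{vu}>1/4$ and $g_{uu'}\le(1+\eta)h_uh_{u'}$.*

(ii) *If $uz$ and $u'z$ are heavy and $uu'$ is negative, then $g_{uu'}\le-(1+3\eta)h_uh_{u'}$.*

**Proof:** Consider a negative pair with probabilities $a,b,c$, and let $\gamma=\sqrt{ab}$. Since $a+b\ge2\gamma$,
$$g\le f(\gamma,c):=5\gamma^2-2\gamma-2c(1+\gamma^2),\qquad h(a)h(b)\le\bar h(\gamma):=2\gamma(1-\gamma)^2\le\tfrac8{27}.$$
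By (3), we also have $g\le\psi(\gamma)+4\epsilon$, where $\psi(\gamma)=-4\gamma^3+7\gamma^2-6\gamma+2$ is decreasing.

Suppose the pair is heavy, so that $g>-0.0075$. If $\gamma\le0.39$, then $g\le-0.05\gamma\le-4\eta\bar h(\gamma)$, a contradiction. If $\gamma\ge0.64$, then $g\le\psi(0.64)+4\epsilon<-0.019$, again a contradiction. So $0.39<\gamma<0.64$. On this interval,
$$f(\gamma,1.095\gamma-0.425)=-2.19\gamma^3+5.85\gamma^2-4.19\gamma+0.85$$
is convex, and it is below $-0.009$ at both ends. As $f$ decreases in $c$, every heavy pair satisfies
$$c<1.095\gamma-0.425\le0.6a+0.5b-0.425.\tag{4}$$

Next we show that $a>1/4$. We have $a\ge\gamma^2>0.15$ and $g\le b(5a-1)-a-2c$. If $a\le1/5$, then $g\le-a$. If $1/5<a\le1/4$, then $b\le1-a+\epsilon+c$ gives
$$g\le5a(1-a)-1+\epsilon/4\le-\tfrac1{16}+\epsilon/4.$$
Both contradict heaviness.

To finish (i), let $\sigma=a+b$ and $c_0=\max(0,\sigma-1-\epsilon)$. Then
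$$(1+\eta)h(a)h(b)-g\ge2(1+\eta)\gamma(1-\sigma+\gamma^2)-5\gamma^2+\sigma+2c_0(1+\gamma^2).$$
For fixed $\sigma$ and $0.39\le\gamma\le\sigma/2$, the derivative of the right side in $\gamma$ is at most $2(1+\eta)(1-2\gamma+3\gamma^2)-6\gamma<0$. So we may take $\gamma=\sigma/2$, where the right side equals
$$\gamma(1-2\gamma)(4-\gamma)+\eta\bar h(\gamma)+2c_0(1+\gamma^2).$$
This is nonnegative for $\gamma\le1/2$. For $\gamma>1/2$, it is at least
$$(2\gamma-1)(3\gamma^2-4\gamma+2)+\eta\bar h(\gamma)-2\epsilon(1+\gamma^2).$$
If $\gamma\ge0.502$, the first term is at least $0.004\cdot\frac23>4\epsilon$. Otherwise the second term exceeds $0.0015$, while $2\epsilon(1+\gamma^2)<0.0013$. This proves (i).

For (ii), the vertices $v,u,u',z$ form a claw. Let $a,a',b$ be the probabilities of $vu,vu',vz$, and now let $\gamma=\sqrt{aa'}$. By (i), $\gamma>1/4$. Substituting (4) for both heavy pairs into the claw constraint, $b$ cancels and we get
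$$p_{uu'}\ge0.4(a+a')-0.15-2\epsilon\ge0.8\gamma-0.151.$$
Hence
$$g_{uu'}+1.02\,\bar h(\gamma)\le0.44\gamma^3+1.222\gamma^2-1.56\gamma+0.302.$$
This cubic is convex for $\gamma\ge0$ and negative at $0.25$ and $0.7$, so it is negative between them. For $\gamma\ge0.7$, we have $g_{uu'}\le\psi(0.7)+4\epsilon=-0.14$ and $1.02\,\bar h(\gamma)<0.13$. Since $1+3\eta<1.02$, part (ii) follows. □

By (ii), the graph of heavy pairs has no triangle. By (i), its non-isolated vertices have $h_u>0$. For such a vertex $u$, let $N_1(u)$ be its set of neighbors in this graph, and let $N_2(u)=\bigcup_{z\in N_1(u)}N_1(z)$. These two sets are disjoint, and $u\in N_2(u)$. Put
$$d_i(u)=\sum_{z\in N_i(u)}h_z,\qquad r_u=\frac{d_2(u)}{d_1(u)}.$$

LEMMA 5. *There are random signs $\chi_u$ of mean zero on the non-isolated vertices such that every heavy pair satisfies*
$$\mathbb E[\chi_u\chi_{u'}]\le-1+2\Delta_{uu'},\qquad\text{where }\Delta_{uu'}=r_u+r_{u'}-2\ge0.$$

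**Proof:** Independently give each non-isolated vertex $z$ an exponential clock of rate $h_z$ and a uniform sign $\zeta_z$. Each $u$ finds the earliest $z$ in $N_1(u)\cup N_2(u)$. It sets $\chi_u=-\zeta_z$ if $z\in N_1(u)$, and $\chi_u=\zeta_z$ otherwise.

Let $uu'$ be heavy, and abbreviate $d_i=d_i(u)$ and $d_i'=d_i(u')$. The sets $N_1(u)\subseteq N_2(u')$ and $N_1(u')\subseteq N_2(u)$ are disjoint. If the earliest vertex of $N_2(u)\cup N_2(u')$ lies in one of them, then $\chi_u=-\chi_{u'}$. This has probability at least $\theta=(d_1+d_1')/(d_2+d_2')$. So $\mathbb E[\chi_u\chi_{u'}]\le-1+2(1-\theta)$. On the other hand, $d_2\ge d_1'$ and $d_2'\ge d_1$, so
$$\Delta_{uu'}=\Big(\frac{d_1'}{d_1}+\frac{d_1}{d_1'}-2\Big)+\frac{d_2-d_1'}{d_1}+\frac{d_2'-d_1}{d_1'}\ge\frac1\theta-1\ge1-\theta.\qquad□$$

THEOREM 6. *For every $G$, $m_{\rm OPT}\le1.999\,L_{\rm claw}$.*

**Proof:** At each pivot, set $\xi_u=\sqrt\eta\,h_u\chi_u$ on the non-isolated vertices of its heavy graph, and $\xi_u=0$ elsewhere. For $a>1/4$ we have $\sqrt\eta\,h(a)\le\min(a,1-a)$, so this perturbation is allowed. It satisfies $|\Gamma_{uu'}|\le\eta h_uh_{u'}$.

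We first redistribute the surplus of each $+++$ triangle. With cyclic sums over its probabilities $a,b,c$,
$$\sum2(1-a)(1-b)c=\sum(1-a)(1-b)(a+b)+\sum(1-c)(a-b)^2\ge\sum h(a)h(b).$$
So Lemma 3 remains true with $-2(1-a)(1-b)c$ replaced by $-h(a)h(b)$. We now bound its terms at one pivot.

- Since $1-a\ge h(a)^2/2$, the term of a single vertex $u$ is at most $-\frac{1-\eta}2h_u^2$.
- A positive pair contributes at most $-(1-\eta)h_uh_{u'}$. By Lemma 4(ii), so does a negative pair with $u'\in N_2(u)$.
- Any other pair that is not heavy contributes at most $-4\eta h_uh_{u'}+4\eta h_uh_{u'}=0$.
- By Lemmas 4(i) and 5, a heavy pair contributes at most
$$(1+\eta-2\eta+8\eta\Delta_{uu'})h_uh_{u'}\le\frac{1-\eta}2(r_u+r_{u'})h_uh_{u'}.$$

With sums over non-isolated $u$, the heavy pairs contribute at most
$$\frac{1-\eta}2\sum_uh_ur_ud_1(u)=\frac{1-\eta}2\sum_uh_ud_2(u).$$
The terms in the first two items add up to at most the negative of this quantity. Thus $\sum_v\mathbb E\,\Phi(p^v+\xi^v)\le0$. The same holds in every induced subgraph, so Lemma 2 gives $m_{\rm OPT}\le2\beta\sum_ex_e$. Lemma 1 completes the proof. □

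The proof gives a randomized polynomial-time algorithm. Pick a uniform pivot, draw $\xi^v$, form a cluster by independent choices with probabilities $p^v+\xi^v$, and repeat on the remaining vertices.

## 5. A Factor of $7/4+\varepsilon$ for Bounded Fans

The fan constraints offer a better perturbation: follow the random set $S_Y$. We first show that the resulting covariances give a factor of $7/4$. These sets are only available for small $Y$, and their distributions need not agree where they overlap. We then show how to combine them into one distribution.

Let $x$ satisfy the fan constraints for some $k\ge2$, and take $\beta=7/8$ and $\lambda=3/2$. At a pivot $v$, write $t_u=1-x_{vu}$.

DEFINITION 3. *A number $\Gamma$ is* **admissible** *for a pair $u,u'\in N^+(v)$ if $\Gamma=\beta^2(K-t_ut_{u'})$, where*
$$\max(0,t_u+t_{u'}-1)\le K\le\min(t_u,t_{u'}),$$
*and $K\le x_{uu'}$ if $uu'$ is negative.*

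LEMMA 7. *Evaluate the terms $y$ of Lemma 3 at admissible numbers. Then the three terms of a $+++$ triangle have nonpositive sum, and the term of a negative pair is nonpositive.*

**Proof:** For a $+++$ triangle, let $\alpha_i=\beta x_i$ for its three edges. Put $m_{ij}=\alpha_i\alpha_j+\Gamma_{ij}$, where $\Gamma_{ij}$ is taken at the vertex shared by edges $i$ and $j$. Admissibility gives $0\le m_{ij}\le(\alpha_i+\alpha_j)/2$. With $l$ denoting the third index, the sum of the three terms is
$$\sum_{i<j}\big[-2(1-\alpha_l)m_{ij}+\lambda(m_{ij}-\alpha_i\alpha_j)\big].$$
This is nonpositive at $\lambda=0$. At $\lambda=2$ it equals $2\sum(\alpha_lm_{ij}-\alpha_i\alpha_j)\le0$. By linearity it is nonpositive at $\lambda=3/2$.

For a negative pair, put $\alpha=1-a$, $\alpha'=1-b$ and $\sigma=\alpha+\alpha'$, and assume $\alpha\le\alpha'$. The term is
$$y=3-4\sigma+5\alpha\alpha'-2c(2-\sigma+\alpha\alpha')+(\tfrac52+2c)\Gamma.$$
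For fixed $\Gamma$ it decreases in $c$, so we may take $c=\beta K$. Then $\Gamma=\beta c-(\beta-\alpha)(\beta-\alpha')$, and $y$ becomes convex in $c$. It is enough to check the ends of the range $\max(0,\beta-\sigma)\le c\le\beta-\alpha'$.

*Case 1: $c=\beta-\sigma\ge0$.* Here $y=-\frac12+2c\sigma+(\frac52-4c)\alpha\alpha'$. If $c\ge5/8$, this is at most $(\beta^2-1)/2$. Otherwise, $\alpha\alpha'\le\sigma^2/4$ gives
$$y\le(\sigma-1)(\sigma^2-\tfrac54\sigma+\tfrac12)\le0.$$

*Case 2: $c=0$ and $\sigma\ge\beta$.* Here $y\le\frac{139}{128}-\frac{29}{16}\sigma+\frac58\sigma^2$. This is convex, and it is negative at $\sigma=7/8$ and $\sigma=7/4$.

*Case 3: $c=\beta-\alpha'$.* Now $y$ is linear in $\alpha\in[0,\alpha']$. The end $\alpha=0$ belongs to Case 1. At $\alpha=\alpha'$,
$$y=(\alpha-1)(4\alpha^2-\tfrac{11}4\alpha+\tfrac12)-\tfrac{\alpha}{32}\le0.\qquad□$$

LEMMA 8. *For every $\delta>0$ there is a $k\ge2$ with the following property. Let $X$ be a finite set. Suppose that each $Y\subseteq X$ of size at most $k$ has a random subset $S_Y$ with marginals $t_u$. Then there is a random $S\subseteq X$ with marginals $t_u$ such that*
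$$\sum_{(u,u'):\,u\ne u'}\big|\Pr[u,u'\in S]-K_{uu'}\big|\le\delta|X|^2,$$
*where each $K_{uu'}$ is a convex combination of the numbers $\Pr[u,u'\in S_Y]$ with $u,u'\in Y$.*

**Proof:** Let $k=m^2+m$, where $m=\lceil(18/\delta)^2\rceil$. Draw $u_1,\dots,u_k$ independently and uniformly from $X$, and let $Y$ be the set they form. Draw $S_Y$, and let $z_i$ indicate whether $u_i\in S_Y$. The sequence $W_i=(u_i,z_i)$ is exchangeable. Define $K_{uu'}=\mathbb E[z_1z_2\mid u_1=u,u_2=u']$.

Write $I$ for mutual information. Since the $u_i$ are independent and the $z_i$ are bits,
$$\sum_{i>m}I(u_i;W_{\le m})\le I(u_{>m};z_{\le m}\mid u_{\le m})\le m.$$
Hence $I(u_k;W_{\le m})\le1/m$ and $I(W_k;W_{\le m})\le2$. By the chain rule, there is a $j<m$ such that $\Omega=W_{\le j}$ satisfies $I(W_k;W_{j+1}\mid\Omega)\le2/m$.

Let $\pi_u=\Pr[z_k=1\mid\Omega,u_k=u]$, defined arbitrarily on null events. Consider a second experiment. Draw $\Omega$, draw two independent uniform vertices $u,u'$, and give them independent bits with means $\pi_u,\pi_{u'}$. To pass from $(\Omega,W_{j+1},W_k)$ to this experiment, first make the two pairs independent given $\Omega$, and then make each vertex independent of $\Omega$. By Pinsker's inequality, each of these three steps costs at most $1/\sqrt m$ in total variation. So the averages of $|\mathbb E\pi_u\pi_{u'}-K_{uu'}|$ and of $|\mathbb E\pi_u-t_u|$ are each at most $6/\sqrt m$.

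Given $\Omega$, put each $u$ into $S$ independently with probability $\pi_u$. Then correct its marginal to $t_u$, changing its membership with total probability $|\mathbb E\pi_u-t_u|$. The total error on pairs is at most $18|X|^2/\sqrt m$. □

THEOREM 9. *For every $\varepsilon>0$ there is a $k$ such that $m_{\rm OPT}\le(7/4+\varepsilon)L_k$ for every $G$.*

**Proof:** Let $\tau=\varepsilon/80$, and take $k$ from Lemma 8 with $\delta=\tau^2$. At pivot $v$, apply that lemma to $X=\{u\in N^+(v):x_{vu}\ge\tau\}$. Put $\xi_u=\beta(\mathbf 1[u\in S]-t_u)$ on $X$, and $\xi_u=0$ elsewhere. Every positive neighbor then has probability between $1/8$ and 1. The single-vertex terms of Lemma 3 are nonpositive, since $\Gamma_{uu}\le\beta^2x_{vu}$. Let
$$A_v=\sum_{\{u,u'\}\subseteq N^+(v)}(x_{vu}+x_{vu'}).$$

We claim that the covariances at $v$ differ from admissible numbers by at most $\tau A_v$ in total. On pairs inside $X$, use the numbers $K_{uu'}$ of Lemma 8. The total difference is at most $2\tau^2\binom{|X|}2$, and each such pair adds at least $2\tau$ to $A_v$. Any other pair has covariance 0. For it, $K=\max(0,t_u+t_{u'}-1)$ is allowed by the triangle constraint, and the difference is at most $x_{vu}x_{vu'}\le\tau(x_{vu}+x_{vu'})$. This proves the claim.

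The coefficient of each covariance in $y$ has absolute value at most 5. So Lemmas 3 and 7 bound the expected excess, summed over all pivots, by $5\tau\sum_vA_v$.

Now increase each budget by $\varepsilon x_e$. If $u,u'\in N^+(v)$, the cluster of pivot $u'$ touches the edge $vu$ with probability at least $1/8$. Each combination of a pivot and an edge arises in this way at most twice. So the summed excess falls by at least $\frac\varepsilon{16}\sum_vA_v=5\tau\sum_vA_v$, and becomes nonpositive. Lemmas 1 and 2 finish the proof. □

## 6. A Factor of $9/4$ for Triangles Alone

Without the claw constraints, nothing limits the heavy pairs, and we proceed differently. We round $x$ to a labeling with six labels, and then pass to a cheapest labeling. Since no local change improves it, we obtain an inequality among triangle counts. That inequality pays for the one type of triangle on which pivoting loses.

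Positive edges receive a label H, Z or M, and negative edges a label N, P or Q. The labels determine budgets and probabilities.

| | H | Z | M | N | P | Q |
|---|---|---|---|---|---|---|
| $B$ | 0 | 1 | 3/2 | 0 | 3/4 | 3/2 |
| $w$ | 1 | 0 | −1/2 | 0 | −3/4 | −3/2 |
| $p$ | 1 | 0 | 1/4 | 0 | 0 | 3/4 |

DEFINITION 4. *A labeling is* **valid** *if it has no triangle of type* HHN, HHP *or* HZN.

When Z and P are unused, the next lemma is the theorem of Adriaens and Tatti (2026).

LEMMA 10. *Every valid labeling satisfies $m_{\rm OPT}\le\sum_eB_e$.*

**Proof:** We use induction on $|V|$, and may assume that the labeling has the least total budget among valid labelings. It suffices to find a nonempty set of nonpositive excess.

*Procedure Raise$(v)$:* Let $K=\{u:vu\text{ has label H}\}$. For all $u\in K$ and $z\notin\{u,v\}$, relabel $uz$ as follows.

1. If $vz$ is H, change Z to H.
2. If $vz$ is Z, change P to Q.
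3. If $vz$ is M or Q, change Z to M and P to Q.
4. If $vz$ is P, change N to P.

We check that the result is valid. A forbidden triangle would have to contain an edge $uu'$ inside $K$ that has just changed from Z to H. Let $z$ be its third vertex, with $uz$ now H or Z, and $u'z$ negative. Then $z\ne v$, and we consider the label of $vz$.

- If it is H or Z, validity of the old triangle $vu'z$ and step 2 show that $u'z$ is now Q.
- If it is M or Q, then $uz$ is an old H edge, by step 3. Validity of the old triangle $uu'z$ shows that $u'z$ was P or Q, so it is now Q.
- If it is P, validity of the old triangle $vuz$ shows that $uz$ is Z. By step 4, $u'z$ is not N.
- If it is N, the old triangle $vuz$ was already forbidden, which is impossible.

So no forbidden triangle appears. By minimality, Raise$(v)$ does not decrease the total budget.

For a triangle $T$, let $R(T)$ be the sum over $v\in T$ of the change that Raise$(v)$ makes to the budget of the edge opposite $v$. Each procedure is applied to the original labeling. Summing over $v$ gives $\sum_TR(T)\ge0$.

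We claim that $D(T)+R(T)\le0$ for every $T$. If $T$ has no H edge, then $R=0$ and each of its edges has $w\le-2p$. With probabilities $a,b,c$, the term of $D$ for the edge $c$ is then at most $ab-c(a+b)$. The three terms have nonpositive sum. If $T$ has an H edge, and its other edges are $e$ and $f$, then
$$D=w_e+w_f+(1-s_f)p_e+(1-s_e)p_f-2p_ep_f.$$
The following table lists all valid cases.

| $e,f$ | $D$ | $R$ | $e,f$ | $D$ | $R$ | $e,f$ | $D$ | $R$ |
|---|---|---|---|---|---|---|---|---|
| HH | 0 | 0 | ZP | −3/4 | 3/4 | NN | 0 | 0 |
| HZ | 1 | −1 | ZQ | −3/2 | 1/2 | NP | −3/4 | 3/4 |
| HM | 0 | 0 | MM | −9/8 | 0 | NQ | 0 | 0 |
| HQ | 0 | 0 | MN | 0 | 0 | PP | −3/2 | 0 |
| ZZ | 0 | 0 | MP | −3/4 | 3/4 | PQ | −3/4 | 3/4 |
| ZM | −1/2 | 1/2 | MQ | −15/8 | 0 | QQ | −9/8 | 0 |

This proves the claim, and so $\sum_TD(T)\le0$. Every label also has $w-sp\le0$. By (1), some pivot has $\Phi(p^v)\le0$, and Lemma 2 gives the required set. □

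THEOREM 11. *For every $G$, $m_{\rm OPT}\le\frac94L_\triangle$.*

**Proof:** Let $x$ satisfy the triangle constraints. We choose thresholds with $r_1\le r_2$ and $r_1+r_2+r_3=1$, and label the edges as follows.

- A positive edge is H if $x_e<r_1$, Z if $r_1\le x_e<r_2$, and M otherwise.
- A negative edge is N if $x_e\le r_3$, P if $r_3<x_e\le1-2r_1$, and Q otherwise.

The triangle constraints make this labeling valid.

Let $U$ be uniform on $[0,4]$. With probability $1/2$, set $U'=2-2(U-\lfloor U\rfloor)$. Otherwise, set $U'$ to $U$, $(U+1)/2$ or $U-3$, according as $U$ lies in $[0,1)$, $[1,3)$ or $[3,4]$. Under either rule, $U'$ is uniform on $[0,2]$. Put
$$9r_1=U,\qquad9r_2=4+U',\qquad9r_3=5-U-U'.$$

A positive edge has expected budget
$$\Pr[r_1\le x_e]+\tfrac12\Pr[r_2\le x_e]=\min(\tfrac94x_e,\tfrac32).$$
A negative edge with $z=9x_e$ has expected budget $\frac34\big(F(z)+\frac18\max(0,z-1)\big)$, where $F$ is the distribution function of $9r_3$.

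Under the first rule, $9r_3$ is uniform on $[0,4]$. Under the second, it is uniform on $[3,5]$, $[0,3]$ or $[0,2]$, with probabilities $\frac14,\frac12,\frac14$. So $F$ is linear between consecutive integers, and its values at $0,1,\dots,5$ are
$$0,\quad\tfrac{13}{48},\quad\tfrac{13}{24},\quad\tfrac34,\quad\tfrac{15}{16},\quad1.$$
Comparing at the integers gives $F(z)+\frac18\max(0,z-1)\le z/3$. So the expected budget is at most $z/4=\frac94x_e$. The theorem follows from Lemmas 1 and 10. □

COROLLARY 12. *If $x$ takes values in $\{0,\frac12,1\}$ and satisfies the triangle constraints, then $m_{\rm OPT}\le2\sum_ex_e$. The factor 2 is best possible.*

**Proof:** Map the values $0,\frac12,1$ to H, Z, M on positive edges, and to N, P, Q on negative edges. This labeling is valid and has $B_e\le2x_e$. The star, with $x=\frac12$ on its positive edges and 0 elsewhere, shows tightness. □

## 7. Conclusions

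We have shown that more than half of the optimal number of mistakes can always be certified by a fractional packing of subgraphs on at most four vertices. Subgraphs of bounded size certify any fixed fraction below $4/7$.

The exact factors remain open. For triangles, the answer lies between 2 and $9/4$. By Corollary 12, an instance that exceeds 2 can have no half-integral optimal cover.

For the other two families, uniformly random signs give lower bounds. With high probability, every clustering makes $(\frac12-o(1))\binom n2$ mistakes, by Hoeffding's inequality and a union bound. The constant vector $x=\frac13$ satisfies the triangle and claw constraints. The vector equal to $\frac12$ on positive edges and $\frac14$ on negative edges satisfies all fan constraints, with $S_Y$ a uniform subset of $Y$. So the factor is at least $3/2$ for claws and at least $4/3$ for fans. We have not optimized the constant 1.999, and it would be interesting to know whether triangles and claws already achieve $3/2$.
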